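# How Many Equivalence Classes Survive $t$ Linkages? A Sharp Law for Contiguous Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely a dataset can be generalized if a user who appears in $t$ independently anonymized datasets is to remain protected. Rameshwar and Tandon showed that $N$ i.i.d. records can be split into about $N/\ln(Nt)$ contiguous equivalence classes that remain $\ell$-diverse upon linkage. We ask how many classes are possible when the adversary makes optimal use of the releases, and the mechanism may choose its classes after seeing the data. We first show that sample-independent mechanisms achieve only $\Theta(N/t)$ classes. We then treat arbitrary contiguous mechanisms. For a sensitive attribute with $K\ge5$ values that is independent of the quasi-identifier, the optimal number of classes is
$$\frac Nt\,\exp\left((2+o(1))\sqrt{\frac{\ln 2\cdot\ln t}{K-3}}\right).$$
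The converse rests on a sharp bound on the number of points of a random walk that can be interpolated with bounded energy. The matching mechanism cuts the data along random Cantor-like sets. Finally, we show that the optimum is $Nt^{-1+o(1)}$ for $K\in\{3,4\}$, but $Nt^{-1/2+o(1)}$ for a uniform binary attribute.

## 1 Introduction

A common way to publish microdata is to group quasi-identifiers into equivalence classes, and to list the sensitive values that occur in each class. The release is $\ell$-diverse [9] if every class contains at least $\ell$ distinct values. This protection can fail when a user appears in several releases [7], and failures of composition have been observed in real data [4]. Probabilistic defences for uncoordinated publishers were proposed in [11].

Rameshwar and Tandon [10] proved a composition theorem for this setting. They call a release $(\ell,\delta)$-diverse if it is $\ell$-diverse with probability at least $1-\delta$. For i.i.d. records, they give a sample-independent mechanism whose $t$-fold linkage is $(\ell,t\delta)$-diverse. They measure utility by the number of classes, and maximize it over *contiguous* classes, that is, intervals in a fixed order on the quasi-identifiers. For uniform quasi-identifiers that are independent of the sensitive attribute, their results yield on the order of $N/\ln(Nt/\delta)$ classes whose linkage is $(\ell,\delta)$-diverse. The cost of linkage thus appears to be logarithmic.

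That guarantee concerns the values common to all $t$ classes of the user. Consider, however, an adversary who adds up the published counts. The user contributes to the same count in every release, while the contributions of the other users average out. This is the statistical disclosure attack of Danezis [5], known from anonymous communication, and it can identify the user's value while the linkage is still fully diverse.

A data owner can respond by placing class boundaries where the counts are unusually close to their expectations. The boundaries then become a source of leakage themselves, as in minimality attacks [12, 14]. We therefore ask: *over all contiguous generalization mechanisms, how many equivalence classes can survive $t$ linkages?* We answer this question for the product distributions considered in [10, Sec. 4.3]. We know of no earlier bound on this trade-off that applies to all sample-dependent mechanisms. Table 1 summarizes the results.

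| Mechanisms | Sensitive attribute | Optimal number of classes |
|---|---|---|
| Sample-independent | $K\ge2$ | $\Theta(N/t)$ |
| Contiguous | $K=2$, uniform | $Nt^{-1/2+o(1)}$ |
| Contiguous | $K=3,4$ | $Nt^{-1+o(1)}$ |
| Contiguous | $K\ge5$ | $(N/t)\,e^{(c_K+o(1))\sqrt{\ln t}}$ |
| Not necessarily contiguous | $K\ge2$, uniform | $\Theta(N)$ |

*Table 1: Utility under $t$ linkages, subject to Assumption 1. Here $c_K=2\sqrt{\ln2/(K-3)}$.*

Our converse leads to a problem about subsequences of a $(K-1)$-dimensional random walk. Berger and Torri [3] studied the analogous energy constraint for independent points. For random walks, the closest work is that of Angel, Balka and Peres [2] on increasing subsequences, whose multi-scale argument we adapt for $K\le3$. Their bound leaves a factor $\exp(O(\sqrt{\ln t\ln\ln t}))$, which exceeds the factor that we determine for $K\ge5$. For larger alphabets we therefore use a different argument, based on the irregularity of class sizes. The analysis of our mechanism borrows the idea of comparison with a planted model [1].

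Section 2 formulates the problem and states the main theorem. Section 3 proves the upper bounds on utility, and Section 4 constructs the matching mechanisms. Section 5 gives a numerical illustration, and Section 6 lists open questions.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $(a,b]=\{a+1,\dots,b\}$ and $\ln^+x=\max\{\ln x,0\}$. Mutual information $\mathrm I$, relative entropy $\mathrm{KL}$ and binary entropy $H_b$ are in nats.

The sensitive alphabet is $\mathcal S=[K]$. It carries a fixed distribution $\pi$, whose smallest and largest entries are $\pi_{\min}>0$ and $\pi_{\max}$. Let $e_s$ be the $s$-th unit vector. For $w\in\mathbb R^K$, set $\|w\|^2=\sum_s w(s)^2/\pi(s)$, so that $\mathrm{KL}(\rho\|\pi)\le\|\rho-\pi\|^2$ for every distribution $\rho$. We put $d=K-1$ and, for $K\ge4$,
$$\gamma=\frac d2-1,\qquad c_K=\sqrt{\frac{2\ln2}{\gamma}}=2\sqrt{\frac{\ln 2}{K-3}}.$$
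All constants depend only on $\pi$ and on the parameter $\epsilon$ below. Unnumbered constants $c,C>0$ may change from line to line. The integers $t$ and $T$ are assumed to be sufficiently large.

### 2.2 Problem Formulation

Quasi-identifiers lie in a finite, totally ordered set $\mathcal Q$, and have a distribution $P_Q$ of full support. A dataset is a multiset of $N$ records drawn i.i.d. from $P_Q\times\pi$.

A *contiguous mechanism* is an arbitrary, possibly randomized, map from datasets to partitions of $\mathcal Q$ into intervals. It may depend on $P_Q$, $\pi$ and $t$. Its *release* consists of the partition and the count of each sensitive value in each class. Its *utility* is the expected number of classes that contain a record.

Let $(Q,S)\sim P_Q\times\pi$ be the record of a common user. Each of $t$ datasets consists of this record and $N-1$ fresh records. The mechanism is run independently on each dataset, producing releases $Y_1,\dots,Y_t$. As in [10], the adversary knows $Q$, and the guarantee must hold for every value of $Q$. We follow the principle underlying $\ell$-diversity [9], that a release should not move the adversary's belief far from the prior.

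**Definition 2.1.** A mechanism is *$(t,\epsilon)$-robust* if $\mathrm I(S;Y_1,\dots,Y_t\mid Q=q)\le\epsilon$ for every $q\in\mathcal Q$.

We fix $0<\epsilon<H_b(\pi_{\min})$. This is the range in which robustness prevents the adversary from learning any nontrivial yes/no property of $S$ with near certainty. Let $R^*(N,t)$ be the supremum of the utilities of $(t,\epsilon)$-robust contiguous mechanisms, or $0$ if there are none. Our constructions need enough records, and quasi-identifiers that are fine enough to separate them.

**Assumption 1.** We have $N\ge t\ln^2t$ and $\max_qP_Q(q)\le N^{-2}$.

**Theorem 2.2.** *Under Assumption 1, the following hold as $t\to\infty$, uniformly in $N$ and $P_Q$.*

1. *If $K\ge5$, then*
$$R^*(N,t)=\frac Nt\exp\Big(c_K\sqrt{\ln t}+O\big((\ln t)^{1/4}\big)\Big).$$
2. *If $K\in\{3,4\}$, then $R^*(N,t)=Nt^{-1+o(1)}$.*
3. *If $K=2$ and $\pi$ is uniform, then $R^*(N,t)=Nt^{-1/2+o(1)}$.*

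*The upper bounds hold for every $P_Q$ and every $N\ge t$.*

### 2.3 The Energy of a Release

Sort the records by quasi-identifier, breaking ties by the order of sampling. Their sensitive values $X_1,\dots,X_N$ are i.i.d. with law $\pi$, and are independent of the quasi-identifiers. We extend them to an infinite i.i.d. sequence. For an interval $J$ of indices, define
$$W_J=\sum_{i\in J}(e_{X_i}-\pi),\qquad \chi(J)=\frac{\|W_J\|^2}{|J|}.$$
Thus $\chi(J)$ is Pearson's statistic for the records in $J$. We collect some standard facts.

**Lemma 2.3.** *Let $J$ be an interval of length $m$.*

*(a) We have $\mathbb E\chi(J)=d$. If $J'$ is an adjacent interval, then $\chi(J\cup J')\le\chi(J)+\chi(J')$.*

*(b) For all $w\in\mathbb R^K$ and $x\ge0$, we have $\Pr[\|W_J-w\|^2\le xm]\le C(x+1/m)^{d/2}$. Hence $\mathbb Ee^{-\beta\chi(J)}\le C(1/\beta+1/m)^{d/2}$ for $\beta>0$.*

*(c) There is a constant $C_0$ such that $\Pr[\chi(J)\le x]\ge cx^{d/2}$ whenever $C_0/m\le x\le1$.*

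*(d) With probability at least $1-T^{-2}$, all intervals $J\subseteq[T]$ satisfy $\chi(J)\le C\ln T$. Also, $\mathbb E\max_{J\subseteq[T]}\chi(J)\le C\ln T$.*

*Proof.* Part (a) follows from a variance computation and the Cauchy–Schwarz inequality.

The vector $W_J$ lies in a translate of a fixed $d$-dimensional lattice. By Stirling's formula, each point has probability at most $Cm^{-d/2}$. For large $m$, each point of squared norm at most $m$ has probability at least $cm^{-d/2}$. Counting lattice points in a ball gives (c) and the first claim in (b). The second claim follows from $\mathbb Ee^{-\beta\chi}=\int_0^\infty e^{-y}\Pr[\chi\le y/\beta]\,dy$.

Part (d) follows from Hoeffding's inequality, a union bound, and the deterministic bound $\chi(J)\le |J|/\pi_{\min}$. ∎

A *chain* is a set of integers $0\le a_0<\dots<a_n$. Its *gaps* are the intervals $(a_{i-1},a_i]$, and its *energy* is the sum of $\chi$ over its gaps. A chain is *balanced* if its energy is at most $1$. By Lemma 2.3(a), subsets of balanced chains are balanced. Let $L_T$ be the largest number of points in a balanced chain contained in $\{0,\dots,T\}$.

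The nonempty classes of a contiguous release are the gaps of a chain from $0$ to $N$. We denote the energy of this chain by $\mathcal E$.

## 3 Degradation of Utility Upon Linkage

### 3.1 Sample-Independent Mechanisms

We begin with mechanisms that use a fixed partition, as in [10].

**Proposition 3.1.** *For a fixed partition with $R$ classes, there is a $q$ such that, given $Q=q$, the adversary recovers $S$ with error probability at most*
$$K\exp\left(-\frac{t}{4\pi_{\max}N/R+2}\right).$$
*Under Assumption 1, the largest utility of a $(t,\epsilon)$-robust fixed partition is $\Theta(N/t)$.*

*Proof.* Take $q$ in a class of probability $\alpha\le1/R$. The adversary sums the count vectors of this class over all releases, subtracts $t(N-1)\alpha\pi$, and outputs a largest coordinate. A given wrong value is selected only if a certain sum of independent centred variables reaches $t$. These variables are bounded by $2$ and have total variance at most $2tN\alpha\pi_{\max}$. Bernstein's inequality and a union bound give the first claim. By Fano's inequality, robustness then forces $R=O(N/t)$.

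Conversely, a user in a class of probability $\alpha$ lies among $m\sim1+\mathrm{Bin}(N-1,\alpha)$ records. The posterior from one release is the empirical distribution of that class. One release therefore reveals at most $\mathbb E[d/m]\le d/(N\alpha)$ nats. For any mechanism, the releases are i.i.d. given $(Q,S)$, and so
$$\mathrm I(S;Y_1,\dots,Y_t\mid Q=q)\le t\cdot \mathrm I(S;Y_1\mid Q=q).\tag{1}$$
It thus suffices that every class have probability at least $dt/(\epsilon N)$. Assumption 1 allows $\Omega(N/t)$ such intervals, each nonempty with probability $1-o(1)$. ∎

### 3.2 An Attack on Arbitrary Mechanisms

We next show that a robust release has small energy, however its classes are chosen.

**Lemma 3.2.** *Let $\eta=\mathbb E[\mathcal E]/N$. There are a $q\in\mathcal Q$ and a nonempty proper subset $\mathcal A\subset\mathcal S$ such that, given $Q=q$, the adversary decides whether $S\in\mathcal A$ with error probability at most $4K^3/(t\eta)$. Consequently, every $(t,\epsilon)$-robust contiguous mechanism satisfies $\mathbb E[\mathcal E]\le CN/t$.*

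*Proof.* Let $\bar q$ be the class of $Y_1$ that contains $Q$, and let $F$ be its empirical distribution. Given the first dataset and $Y_1$, the user's record is uniform among the $N$ records. Hence
$$\Pr[S=\cdot\mid Y_1,\bar q]=F\qquad\text{and}\qquad\mathbb E\|F-\pi\|^2=\eta.$$
Let $\rho=\Pr[S=\cdot\mid Y_1,Q]$. Since $F=\mathbb E[\rho\mid Y_1,\bar q]$, Jensen's inequality gives $\mathbb E\|\rho-\pi\|^2\ge\eta$. There are thus $q$ and $s$ with
$$\tau:=\mathbb E\big[(\rho(s)-\pi(s))^2\mid Q=q\big]\ge\pi(s)\eta/K.$$

Condition on $Q=q$, and put $\phi(Y_1)=\rho(s)-\pi(s)$. Then $\mathbb E\phi=0$, while
$$\mathbb E[\phi\mid S=s]=\frac{\mathbb E[\phi\,\rho(s)]}{\pi(s)}=\frac{\tau}{\pi(s)}.$$
When the $K$ numbers $\mathbb E[\phi\mid S=s']$ are sorted, two consecutive ones must therefore differ by at least $\tau/(K\pi(s))$. Let $\mathcal A$ consist of the values whose means lie above this separation. The adversary compares $t^{-1}\sum_j\phi(Y_j)$ with the midpoint of the separation. By Chebyshev's inequality, averaged over $S$, the error probability is at most
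$$\frac{\tau/t}{\big(\tau/(2K\pi(s))\big)^2}\le\frac{4K^3}{t\eta}.$$
If this error probability is $p_e$, Fano's inequality shows that the leakage is at least $H_b(\pi_{\min})-H_b(p_e)$. Robustness hence implies $p_e\ge c$, and so $t\eta\le C$. ∎

**Corollary 3.3.** *If $N\ge t$ and $\Pr[L_t>L]\le1/t$, then $R^*(N,t)\le CLN/t$.*

*Proof.* Let $a_0<\dots<a_n$ be the chain of a robust release, and let $\mathcal E_i$ be the energy of $a_0,\dots,a_i$. Label $a_i$ by $(\lfloor a_i/t\rfloor,\lfloor\mathcal E_i\rfloor)$. Both coordinates are nondecreasing, so at most $1+N/t+\mathcal E$ labels occur. The points with a given label form a balanced chain inside a window $[kt,(k+1)t)$.

Call a window bad if it contains a balanced chain with more than $L$ points. Each window has $t$ points and is bad with probability at most $1/t$. The utility is therefore at most $L(1+N/t+\mathbb E[\mathcal E])+(1+N/t)$. Now apply Lemma 3.2. ∎

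### 3.3 Balanced Chains Are Short

It remains to bound $L_T$. Throughout this subsection, $\lambda=\ln T$.

**Proposition 3.4.** *If $K\ge4$, then $\ln L_T\le c_K\sqrt\lambda+C\lambda^{1/4}$ with probability at least $1-1/T$.*

The proof uses the following lemma, which says that neighbouring gaps of a long balanced chain must have very different lengths.

**Lemma 3.5.** *Let $K\ge4$ and $C_1=3+d/2$. With probability at least $1-2T^{-2}$, the following holds for all integers $n\ge\lambda$ and $1\le v\le n$. Every balanced chain in $\{0,\dots,T\}$ with gap lengths $m_1,\dots,m_n\ge v$ satisfies*
$$V:=\sum_{i=1}^{n-1}\ln^+\frac{m_i}{m_{i+1}}\ \ge\ n\,(\gamma\ln v-C_1\ln\lambda).\tag{2}$$

*Proof.* We round each chain to a grid adapted to its gaps, and take a union bound over the rounded chains.

Let $M_i$ be the power of two with $M_i\le m_i<2M_i$, and set $M_0=M_{n+1}=\infty$. For $0\le i\le n$, round $a_i$ down to a multiple $a_i'$ of
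$$u_i=\left\lceil\frac{\min\{M_i,M_{i+1}\}}{4v}\right\rceil .$$
Both ends of the $i$-th gap $J_i$ move down by less than $M_i/(4v)$. The rounded gap $J_i'$ thus has length between $3m_i/4$ and $9M_i/4$. On the event of Lemma 2.3(d), the triangle inequality gives $\chi(J_i')\le C(\chi(J_i)+\lambda/v)$. Since $v\le n$, the rounding of a balanced chain then has energy at most $Cn\lambda/v$.

The gaps of a fixed rounded chain are disjoint and have length at least $3v/4$. By independence and Lemma 2.3(b), the probability that its energy is this small is at most
$$e^{Cn}\prod_{i=1}^n\mathbb Ee^{-v\chi(J_i')/\lambda}\le(C\lambda/v)^{nd/2}.\tag{3}$$

Next, fix $n$, $v$ and $(M_i)$, and count the rounded chains. The boxes $\prod_{i=0}^n[a_i',a_i'+u_i)$ of distinct rounded chains are disjoint. They all lie in
$$\{z\in\mathbb R^{n+1}:0\le z_0\le2T,\ |z_i-z_{i-1}|\le4M_i\text{ for }i\in[n]\}.$$
Comparing volumes, and using $u_0\ge1$, their number is at most
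$$2T\prod_{i=1}^n\frac{8M_i}{u_i}\le2T(32v)^ne^{V_M},\qquad V_M:=\sum_{i=1}^{n-1}\ln^+\frac{M_i}{M_{i+1}}.\tag{4}$$

We have $V_M\le V+n\ln2$. A chain that violates (2) therefore has $e^{V_M}\le(2v^\gamma\lambda^{-C_1})^n$. Multiply (3) by (4), and sum over the at most $(2\lambda)^n$ sequences $(M_i)$ with this property. The powers of $v$ cancel, because $1+\gamma=d/2$. The result is at most
$$2T\big(C\lambda^{1+d/2-C_1}\big)^n\le2T\lambda^{-n}\le2T^{1-\ln\lambda}.$$
A union bound over the at most $T^2$ pairs $(n,v)$ completes the proof. ∎

*Proof of Proposition 3.4.* We work on the event of Lemma 3.5. Let $\Phi$ denote the average logarithm of the gap lengths of a chain. We show that discarding every other point increases $\Phi$ substantially.

Consider a balanced chain with $2^k$ points, where $2^{k-1}\ge\lambda$. Suppose that its $n=2^k-1$ gaps have length at least $v$, for an integer $1\le v\le2^{k-1}$. Since $\ln(m_i+m_{i+1})\ge\ln m_{i+1}+\ln^+(m_i/m_{i+1})$, we have
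$$\sum_{i=1}^{n-1}\ln(m_i+m_{i+1})\ge n\Phi-\lambda+V.$$
The even-indexed and the odd-indexed points form two balanced chains, with $2^{k-1}$ points each. Their gap lengths, taken together, are exactly the numbers $m_i+m_{i+1}$. By (2), one of these chains has
$$\Phi'\ge\Phi+\gamma\ln v-C_2\ln\lambda,\qquad C_2:=C_1+1.$$

Now start from a balanced chain with $2^h$ points, gap lengths at least $g\in\mathbb N$, and diameter at most $D$. After $j$ halvings, all gaps have length at least $2^jg$. Since $0\le\Phi\le\ln D$ throughout, we obtain
$$\ln D\ge\sum_{j=0}^{h-1}\Big(\gamma\ln\min\{2^jg,\,2^{h-1-j}\}-C_2\ln\lambda\Big).\tag{5}$$
The halving is performed only while $2^{h-1-j}\ge\lambda$. The remaining terms may be included in (5) because they are negative.

Taking $g=1$, and using $\sum_j\min\{j,h-1-j\}\ge(h^2-2h)/4$, we get the preliminary bound
$$h\le C\big(\sqrt{\ln D}+\ln\lambda\big).\tag{6}$$
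To obtain the sharp constant, take a balanced chain with $2^h$ points, where $h=\lfloor\log_2L_T\rfloor$. By (6), $h\le C\sqrt\lambda$. Applying (6) to subchains, with $D=2^h$, gives an integer $h_1=O(\lambda^{1/4})$ such that any $2^{h_1}$ consecutive points have diameter greater than $2^h$. We may assume that $h':=h-h_1\ge1$.

Keep every $2^{h_1}$-th point. This leaves a balanced chain with $2^{h'}$ points and gap lengths at least $2^h$. For this chain, (5) gives
$$\lambda\ge\frac{\gamma\ln2}{2}\,h'(h'-1)-C_2h'\ln\lambda .$$
Hence $h'\ln2\le c_K\sqrt\lambda+O(\ln\lambda)$, and the proposition follows. ∎

For $K\le3$, the walk $W_{(0,i]}$ has dimension at most two, and the union bound above gives nothing. Here we adapt the local-time argument of [2, Sec. 2].

**Proposition 3.6.** *If $K\in\{2,3\}$, then $L_T\le T^{1-d/2+o(1)}$ with probability at least $1-1/T$.*

*Proof.* Let $B=\lceil e^{\sqrt\lambda}\rceil$, and let $k=O(\sqrt\lambda)$ be the least integer with $B^k>T$. Fix a large constant $C_3$. For $u=B^j$ with $0\le j<k$, and for $0\le a\le T$, let $G(a,u)$ count the $i\in[B]$ with $\|W_{(a,a+iu]}\|^2\le C_3\lambda u$.

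By Lemma 2.3(b), the expected count is at most
$$C\sum_{i\le B}(\lambda/i)^{d/2}\le\Lambda_0:=\lceil C\lambda^2B^{1-d/2}\rceil,$$
even if the walk is started from an arbitrary point. Markov's inequality and the strong Markov property give $\Pr[G(a,u)\ge2r\Lambda_0]\le2^{-r}$ for $r\in\mathbb N$. With probability at least $1-T^{-2}$, all the counts are therefore less than $\Lambda:=\lceil C\lambda^3B^{1-d/2}\rceil$. Assume this event and that of Lemma 2.3(d).

Fix a balanced chain, and let $n_j$ be the number of windows $[rB^j,(r+1)B^j)$ that it meets. Let $u=B^j$. Label each point by its window of length $Bu$ and by $\lfloor B\mathcal E_i\rfloor$, where $\mathcal E_i$ is the energy up to that point. At most $n_{j+1}+B$ labels occur.

Two points $x<y$ with the same label satisfy $\|W_{(x,y]}\|^2\le u$. After both are rounded down to multiples of $u$, this squared norm is at most $C_3\lambda u$. The points with one label thus meet at most $\Lambda$ windows of length $u$, and so $n_j\le\Lambda(n_{j+1}+B)$. Since $n_k=1$ and $B^k\le BT$, we conclude that $n_0\le2B(2\Lambda)^k\le T^{1-d/2+o(1)}$. ∎

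Corollary 3.3, with Propositions 3.4 and 3.6, proves all the upper bounds in Theorem 2.2.

## 4 Linkage-Robustness via Nested Balanced Classes

Small energy is necessary for robustness, but a mechanism must also limit what its choice of boundaries reveals. We first reduce the design problem to a single block of records.

A *block rule* of length $T$ is a possibly randomized map from $(X_1,\dots,X_T)$ to a partition of $[T]$ into intervals. Its output $Y$ is the partition together with the counts. Its *total leakage* is $\Gamma=\sum_{i=1}^T\mathrm I(X_i;Y)$.

**Lemma 4.1.** *Let Assumption 1 hold. If a block rule has $r$ parts in expectation, and $t(\Gamma+d)/\epsilon\le T\le N/8$, then $R^*(N,t)\ge Nr/(4T)$.*

*Proof.* If two records share a quasi-identifier, release a single class. This happens with probability at most $1/2$.

Otherwise, draw $U$ uniformly from $\{0,\dots,T-1\}$, and make the first $T+U$ records one class. Apply the block rule independently to each of the next $\lfloor N/T\rfloor-3\ge N/(2T)$ blocks of $T$ records. The remaining records, of which there are more than $T$, form the last class. Each boundary is placed immediately after the quasi-identifier of the preceding record. The utility is at least $Nr/(4T)$.

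To bound the leakage, give the adversary $U$ and all the quasi-identifiers, which are independent of $S$. If the user is outside the blocks, her class is determined by this information and has at least $T$ records. The leakage is then at most $d/T$. If she is at position $i$ of a block, the leakage is $\mathrm I(X_i;Y)$. For a fixed rank of the user, each position $i$ arises from at most one value of $U$. Hence $\mathrm I(S;Y_1\mid Q=q)\le(\Gamma+d)/T$ for every $q$, and (1) gives robustness. ∎

### 4.1 A Mechanism for $K\ge5$

The construction reverses the halving in the proof of Proposition 3.4. Fix a depth $h\ge1$ and a large constant $C_4\ge\max\{C_0,1\}$. Set $T_0=1$ and
$$x_j=2^{j-h},\qquad\sigma_j=C_4h^2x_j^{2-d/2}\qquad(0\le j\le h),$$
$$B_j=\lceil\sigma_{j-1}/x_j\rceil,\qquad T_j=3B_jT_{j-1}\qquad(1\le j\le h).$$
Since $B_j\le Ch^2x_j^{-\gamma}$, we have
$$\ln T_h\le\frac{\gamma\ln2}{2}h^2+Ch\ln(2h).\tag{7}$$

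We define a random chain $A_j\subseteq[T_j]$ with $2^j$ points, independently of the data. Let $A_0=\{1\}$. For $j\ge1$, split $[T_j]$ into $3B_j$ sub-blocks of length $T_{j-1}$. Choose one of the first $B_j$ and one of the last $B_j$ sub-blocks, uniformly and independently. Place an independent copy of $A_{j-1}$ in each. The gap between the two copies is said to have *level* $j$. It contains the middle third of $[T_j]$.

For a gap $J$ of level $j$, define
$$\psi(J)=\frac{\mathbb 1\{\chi(J)\le x_j\}}{\Pr[\chi(J)\le x_j]}.$$
Since $x_j|J|\ge x_jB_j\ge C_4$, Lemma 2.3(c) gives $\psi(J)\le Cx_j^{-d/2}$. Let $\Psi(A)$ be the product of $\psi$ over the gaps of $A$, and put
$$Z_j=\sum_A\Pr[A_j=A]\,\Psi(A).$$
This is a function of the data. The gaps of a chain are disjoint, so $\mathbb EZ_j=1$.

> **Algorithm 1: Nested-Generalize.** The block length $T$ is a multiple of $3$, with $T\ge3T_h$.
>
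> 1. Translate the construction to the indices $T/3+[T_h]$, and compute $Z_h$.
> 2. If $Z_h<1/2$, output the whole block as one class.
> 3. Otherwise, select a chain $A$ with probability $\Pr[A_h=A]\,\Psi(A)/Z_h$, and cut after each of its points.

The weight $\Psi(A)$ depends on the data only through the counts that are published. This is the reason that the selection reveals little else.

### 4.2 Leakage of the Mechanism

**Lemma 4.2.** *Algorithm 1 has total leakage $\Gamma\le C\ln T$.*

*Proof.* Write $\mathbf X=(X_1,\dots,X_T)$. For a partition with counts $y$, let $\Omega_y$ be the set of sequences with these counts. Let $\mu_y$ be the law of $\mathbf X$ given $\mathbf X\in\Omega_y$. Under $\mu_y$, the values in each class are in uniformly random order, independently across classes. Let $\nu_y$ be the actual law of $\mathbf X$ given $Y=y$. We first show that these two laws are close.

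Put $w(y)=2\Pr[A_h=A]\Psi(A)$ if $y$ has cut set $A\ne\emptyset$, and $w(y)=1$ if $y$ has no cuts. Then
$$\Pr[Y=y\mid\mathbf X]\le w(y)\,\mathbb 1\{\mathbf X\in\Omega_y\},\qquad\sum_yw(y)\Pr[\mathbf X\in\Omega_y]=2\,\mathbb EZ_h+1=3.$$
By Bayes' rule, $\nu_y\le\mu_y\cdot w(y)\Pr[\mathbf X\in\Omega_y]/\Pr[Y=y]$ pointwise. Jensen's inequality now gives
$$\mathbb E\,\mathrm{KL}(\nu_Y\|\mu_Y)\le\ln3.\tag{8}$$

Fix $y$. Let $\rho_i$ and $F_i$ be the laws of $X_i$ under $\nu_y$ and $\mu_y$, respectively. Thus $F_i$ is the empirical distribution of the class containing $i$. Fix also $s\in\mathcal S$, and put
$$\xi_i=\mathbb 1\{X_i=s\}-F_i(s),\qquad\theta_i=\rho_i(s)-F_i(s).$$
The entries of independent uniform permutations of fixed vectors are negatively associated [8]. In particular, $\mathbb E_{\mu_y}\prod_if_i(\xi_i)\le\prod_i\mathbb E_{\mu_y}f_i(\xi_i)$ for nonnegative functions $f_i$ that are all nondecreasing or all nonincreasing. Separate the indices by the sign of $\theta_i$, using the Cauchy–Schwarz inequality, and apply Hoeffding's lemma. This gives
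$$\ln\mathbb E_{\mu_y}\exp\Big(2\sum_i\theta_i\xi_i\Big)\le\sum_i\theta_i^2.$$
The variational inequality $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu f-\ln\mathbb E_\mu e^f$ [6], with $f=2\sum_i\theta_i\xi_i$, then yields $\sum_i\theta_i^2\le\mathrm{KL}(\nu_y\|\mu_y)$. Summing over $s$ with weights $1/\pi(s)$ and using (8), we obtain $\mathbb E\sum_i\|\rho_i-F_i\|^2\le C$.

Finally, $\sum_i\|F_i-\pi\|^2$ is the energy of the output partition. A selected chain has $2^{h-j}$ gaps of level $j$, each with $\chi\le2^{j-h}$, and there are at most two other classes. By Lemma 2.3(d), the expected energy is at most $h+C\ln T$. Since $2^h\le T$,
$$\Gamma\le\mathbb E\sum_i\|\rho_i-\pi\|^2\le2\,\mathbb E\sum_i\|\rho_i-F_i\|^2+2\,\mathbb E\sum_i\|F_i-\pi\|^2\le C\ln T.\qquad∎$$

### 4.3 Utility of the Mechanism

We now show that Step 3 of Algorithm 1 is reached often enough.

**Lemma 4.3.** *If $C_4$ is large enough, then $\mathbb EZ_j^2\le\sigma_j$ for $0\le j\le h$.*

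*Proof.* The constants $C$ in this proof do not depend on $C_4$. We use induction, starting from $Z_0=1$. Write $x=x_j$, $B=B_j$ and $u=T_{j-1}$, and recall that $xB\ge1$.

We have $\mathbb EZ_j^2=\mathbb E[\Psi(A)\Psi(A')]$, where $A,A'$ are independent copies of $A_j$. Let $(a,b)$ and $(a',b')$ be the indices of their chosen sub-blocks, and let $J,J'$ be their gaps of level $j$. Set
$$\Delta=\max\{|a-a'|,|b-b'|\},\qquad\kappa(\Delta)=\min\{1/x,\,B/\Delta\}^{d/2},$$
with $B/0=\infty$. Condition on $A$, $A'$ and the data in the chosen sub-blocks. We claim that the conditional expectation of $\psi(J)\psi(J')$ is at most $C\kappa(\Delta)$.

This product is at most $Cx^{-d}$, and it vanishes unless both
$$\|W_J\|^2\le3xBu\qquad\text{and}\qquad\|W_J-W_{J'}\|^2\le12xBu.$$
Given all the data outside the middle third, the first event has probability at most $Cx^{d/2}$, by Lemma 2.3(b).

The second event does not depend on the middle third, which lies in both $J$ and $J'$. If $\Delta\ge2$, there are $\Delta-1$ consecutive unchosen sub-blocks that lie in one of $J,J'$ and are disjoint from the other. Lemma 2.3(b), applied to their union, bounds the probability of the second event by $C\min\{1,xB/\Delta\}^{d/2}$. This bound is trivial for $\Delta\le1$. Multiplying the three bounds proves the claim.

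The other factors of $\Psi(A)\Psi(A')$ depend only on the chosen sub-blocks. Given $(a,b,a',b')$, their expected product is $(\mathbb EZ_{j-1}^2)^{\mathbb 1\{a=a'\}+\mathbb 1\{b=b'\}}$. Since $\kappa(\Delta)\le\sqrt{\kappa(|a-a'|)\,\kappa(|b-b'|)}$, the induction hypothesis gives
$$\mathbb EZ_j^2\le C\left(\frac{\sigma_{j-1}}Bx^{-d/4}+\frac2B\sum_{k=1}^B\min\Big\{\frac1x,\frac Bk\Big\}^{d/4}\right)^2.$$
The first term in the bracket is at most $x^{1-d/4}$, by the choice of $B$. As $d\ge4$, the second is at most
$$2x^{1-d/4}\int_0^1\min\{1/x,1/z\}\,dz=2x^{1-d/4}\big(1+\ln(1/x)\big)\le2hx^{1-d/4}.$$
Thus $\mathbb EZ_j^2\le9Ch^2x^{2-d/2}$, and it suffices to take $C_4\ge9C$. ∎

*Proof of the lower bound in Theorem 2.2(1).* Let $T$ be the least multiple of $12$ that is at least $C_5t\ln t$, and let
$$h=\left\lfloor\frac{c_K\sqrt{\ln t}}{\ln2}-C_6\ln\ln t\right\rfloor .$$
For a large constant $C_6$, (7) gives $T_h\le t\le T/3$. For a large constant $C_5$, Lemma 4.2 gives $T\ge t(\Gamma+d)/\epsilon$. Assumption 1 gives $T\le N/8$.

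By Lemma 4.3 and the Paley–Zygmund inequality, $\Pr[Z_h\ge1/2]\ge1/(4C_4h^2)$. Lemma 4.1 therefore yields
$$R^*(N,t)\ge\frac N{4T}\cdot\frac{2^h}{4C_4h^2}=\frac Nt\exp\big(c_K\sqrt{\ln t}-O(\ln\ln t)\big).\qquad∎$$

**Remark 1.** This mechanism also provides diversity in the sense of [10]. An interval $J$ that misses a value has $\chi(J)\ge\pi_{\min}|J|$. Every selected gap has $\chi\le1$ and length at least $C_4h^2$, so it contains all $K$ values. Every other class contains at least $T/3$ consecutive records. The linkage is hence $(K,t\delta)$-diverse, with $\delta=NKe^{-\pi_{\min}T/3}$.

### 4.4 Small Alphabets

The lower bound in Theorem 2.2(2) follows from Proposition 3.1. A uniform binary attribute allows a polynomial improvement, because its counts often return to exact balance.

*Proof of the lower bound in Theorem 2.2(3).* Take $T$ as above. Use the block rule that cuts after every $i\in[T/2]$ with $W_{(0,i]}=0$. Its expected number of parts is at least $\sum_{k=1}^{T/4}\binom{2k}k4^{-k}\ge c\sqrt T$.

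Interchanging the two values throughout any class other than the last leaves $Y$ unchanged. The posterior at every position in such a class is therefore uniform. Let $Y'$ be the count vector of the last class, which also determines where that class begins. Given $Y$, the last class is uniform among the arrangements of $Y'$ that have no return to balance by index $T/2$.

The posterior of every $X_i$ is thus a function of $Y'$. Since the $X_i$ are independent,
$$\Gamma=\sum_i\mathrm I(X_i;Y')\le\mathrm I(X_1,\dots,X_T;Y')\le2\ln(T+1).$$
Lemma 4.1 now gives $R^*(N,t)\ge cN/\sqrt{t\ln t}$. ∎

**Remark 2.** The loss in utility is due to contiguity. Let $\pi$ be uniform, and let Assumption 1 hold. In the manner of Anatomy [13], choose uniformly at random $\lfloor N/(2K)\rfloor$ disjoint groups, each with one record of every value. Make each group a class, and put the rest of $\mathcal Q$ in one class. If the groups do not exist, or if two quasi-identifiers coincide, release a single class. The utility is $\Theta(N)$.

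The probability of any valid selection depends only on the overall counts. Given the release and all quasi-identifiers, the user's posterior is therefore the empirical distribution of her class. This is $\pi$ in a small class, and the large class has at least $N/2$ records. One release thus leaks at most $4\,\mathbb E\|W_{[N]}\|^2/N^2=4d/N$, so the mechanism is robust for all $t\le\epsilon N/(4d)$.

## 5 A Numerical Illustration

Consider the hospital setting of [10, Sec. 5], with $|\mathcal Q|=3000$ and $K=50$. Take independent uniform marginals and $R=100$ equal classes. Each pair of a class and a disease then has probability $p=2\times10^{-4}$. For $\ell=50$ and $\delta=10^{-6}$, the mechanism of [10] collects
$$N=\left\lceil\frac{\ln(5\times10^9)}{\ln(1/(1-p))}\right\rceil\approx1.117\times10^5$$
records.

After $t=1000$ releases, the composition theorem of [10] guarantees that all $50$ diseases survive the intersection with probability at least $0.999$. For the same releases, Proposition 3.1 identifies the user's disease with error probability at most $50\,e^{-1000/91.4}<0.001$. Diversity of the linkage and near-certain disclosure can thus hold together.

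Theorem 2.2 is asymptotic. Since $c_{50}\approx0.24$, we do not expect Algorithm 1 to offer a gain at such parameter values. The practical content of the theorem lies in its converse: for $K\ge3$, no choice of contiguous classes improves on the $1/t$ decay by a power of $t$.

## 6 Conclusions

We determined how many contiguous equivalence classes can be released when a user's sensitive attribute must remain hidden after $t$ linkages. For $K\ge5$, adapting the classes to the data improves on the sample-independent optimum $\Theta(N/t)$ by the factor $\exp((c_K+o(1))\sqrt{\ln t})$. This factor exceeds every power of $\ln t$ and is smaller than every positive power of $t$.

Several questions remain open. For $K\in\{3,4\}$, we determined only the exponent of $t$, and for $K=2$ we did so only for the uniform distribution. Our attack on sample-dependent mechanisms recovers a yes/no property of the sensitive value, and we do not know the trade-off when only exact recovery must be prevented. It would also be interesting to treat sensitive attributes that are correlated with the quasi-identifiers.
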